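# Likelihood Weights for Arbitrary Measures in Probabilistic Programming: A Dichotomy Theorem and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference engines for probabilistic programming languages (PPLs) compare possible worlds by giving each one a weight. When distributions mix atoms and densities, the weights become lexicographic: a dimension is compared first and a magnitude second. We determine how far this method extends. Every model on standard Borel spaces satisfies exactly one of two alternatives. Either lexicographic weights give all its likelihood ratios, outside a null set of worlds, or it contains a *pump*: a way of exchanging one world for another that preserves their joint law with the evidence and always lowers the likelihood. In the second case, no Borel score in any ordered number system can even rank the worlds. In the first, dimensions of every countable ordinal length are needed. For programs with smooth primitives, weights are guaranteed exactly in the quasianalytic classes. In particular, they can fail to exist for a program with two uniform variables and one $C^\infty$ function.

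## 1. Introduction

A probabilistic program describes a joint distribution of a hidden world $X$ and evidence $Y$. Likelihood weighting, particle filtering and Metropolis–Hastings all use the evidence in the same way. They compute a weight from one world and the observed value, and they compare worlds through their weights. For discrete evidence the weight is a probability, and for continuous evidence it is a density.

Wu et al. (2018) studied evidence that has both kinds of component. In their GPA example, an American student's GPA is uniform on $[0,4]$ apart from an atom at 4. An Indian student's GPA is uniform on $[0,10]$ apart from an atom at 10. A GPA of exactly 4 identifies the student as American, however small the atom. Their lexicographic likelihood weighting (LLW) obtains this answer with a pair $(d,w)$, where $d$ counts density factors and $w$ is the product of all factors. The smaller $d$ wins, and $w$ matters only in a tie.

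Their semantics, the measure-theoretic Bayesian network (MTBN), allows arbitrary measures and infinitely many variables. Their weights cover finite products of atoms and densities. Later work has narrowed this gap using infinitesimals and measures on manifolds. It is natural to hope that a rich enough notion of dimension would close it.

Consider, however, an infinite class of independent students. Let $X$ list the nationalities and $Y$ the GPAs. Form $X'$ by redrawing the first $n$ nationalities from the posterior. Each nationality that changes multiplies the likelihood by $5/2$ or $2/5$, so the log-likelihood ratio of $X$ to $X'$ is a random walk of size $\sqrt n$. A pair $(d,w)$ would express this quantity as
$$\log w(X,Y)-\log w(X',Y).$$
Both terms are finite and have a law that does not depend on $n$. Their difference cannot grow, whatever $d$ is.

This raises two questions:

- Which models admit likelihood weights of some kind?
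- When weights exist, must they be lexicographic, and what must the dimension look like?

We answer both for all models on standard Borel spaces.

### 1.1 Main Contributions

**A dichotomy theorem.** We prove that a model has lexicographic weights if and only if it has no pump (Theorem 3.5). No domination, smoothness or finite dimensionality is assumed. The theorem also shows that the lexicographic form is universal. If any Borel score correctly orders those pairs of worlds whose likelihood ratio exceeds a fixed constant, then exact lexicographic weights exist.

**The form of the dimension.** The dimension can always be taken to be a sequence indexed by a countable ordinal. Every countable ordinal is needed for some model with one real observation (Theorem 3.6).

**Sharp thresholds.** We give a necessary and sufficient series condition for models with infinitely many independent components (Theorem 4.4). For smooth primitives, we show that the boundary is the Denjoy–Carleman condition (Theorem 5.1). Thus the failure above already occurs in a three-node network.

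### 1.2 Organization

Section 2 reviews earlier work. Section 3 defines weights and pumps and states the dichotomy. Section 4 relates weights to inference and derives tests for their existence. Section 5 treats smooth programs, and Section 6 works through three examples. The appendices contain background results and the proofs for Section 3.

## 2. Related Work

Tolpin et al. (2016) and Nitti et al. (2016) handled the GPA example by letting masses dominate densities. Wu et al. (2018) turned this rule into general algorithms. Jacobs (2021) uses infinitesimal weights $w\varepsilon^d$. Radul and Alexeev (2021) use Hausdorff base measures, and Huot et al. (2023) obtain densities on countable unions of manifolds for piecewise analytic programs. Shan and Ramsey (2017) and Narayanan and Shan (2020) compute disintegrations symbolically. Most recently, Saad (2026) proves a Bayes rule for a large class of programs with loops, mixed types and observations on manifolds. These works construct densities or weights for specified classes of programs. We characterize the models for which weights exist at all.

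Ordered families of measures go back to Rényi (1956) and appear in decision theory (Blume et al., 1991). Kiefer and Wolfowitz (1956) avoid a base measure by comparing distributions two at a time. Our question is when these pairwise comparisons come from one weight per world. Ackerman et al. (2019) show that conditioning can be noncomputable. The obstruction found here is different, since it rules out all Borel weights, computable or not.

Our proof adapts ideas from other areas. Harrington et al. (1988) and Kanovei (1998) study lexicographic representations of Borel orders. Bianchini and Caravenna (2009) combine linear preorders with potentials in optimal transport. The tightness test in Section 4 is related to the coboundary criterion of Moore and Schmidt (1980), and our series condition resembles those of Kakutani (1948) and Moore (1967). A difficulty specific to likelihoods is that each pair of worlds has its own exceptional set of observations. We handle these uncountably many sets with a minimax argument in the style of Rainwater (1969) and a theorem of Kellerer (1984).

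## 3. Lexicographic Weights and Pumps

We first fix the setting. All spaces are standard Borel, and all sets and functions are Borel unless stated otherwise.

**Definition 3.1.** A **model** consists of a prior $\pi$ on a space $\mathcal X$ of worlds and a probability kernel $x\mapsto P_x$ to a space $\mathcal Y$ of observations. Its joint law on $\mathcal Z=\mathcal X\times\mathcal Y$ is $J(dx,dy)=\pi(dx)P_x(dy)$.

Any two countable sets of standard Borel variables in an MTBN define a model, with the other variables integrated out.

For a triple $(x,x',y)$ we write $z=(x,y)$ and $z'=(x',y)$. Fix refining finite partitions that generate the $\sigma$-algebra of $\mathcal Y$, and let $I_n(y)$ be the cell containing $y$. The **log-likelihood ratio** is
$$\ell(z,z')=\lim_{n\to\infty}\log\frac{P_x(I_n(y))}{P_{x'}(I_n(y))}.\tag{1}$$
For all $x,x'$ and $P_x$-almost every $y$, the numerators are positive and the limit exists in $(-\infty,\infty]$. Moreover, $e^{-\ell}$ is the density of the part of $P_{x'}$ that is absolutely continuous with respect to $P_x$ (Appendix A). We set $\ell=0$ where (1) is undefined.

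**Definition 3.2.** Let $\alpha$ be a countable ordinal, and order $\mathbb R^\alpha$ lexicographically. Given $d:\mathcal Z\to\mathbb R^\alpha$ and $w:\mathcal Z\to[0,\infty)$, define, when $w(z)>0$,
$$\rho(z,z')=\begin{cases}0&\text{if }w(z')=0\text{ or }d(z')>d(z),\\ w(z')/w(z)&\text{if }d(z')=d(z),\\ \infty&\text{otherwise.}\end{cases}$$
The pair $(d,w)$ is **valid** at $(x,x')$ if $w(z)>0$ and $\rho=e^{-\ell}$ for $P_x$-almost every $y$. The model has **lexicographic weights of length $\alpha$** if some $(d,w)$ is valid at all pairs from a set $\mathcal X_0$ with $\pi(\mathcal X_0)=1$.

Validity says that the LLW rule agrees with Bayes' rule (Theorem 4.1). The next definition asks for much less. It covers scores in any Borel ordered number system and requires no arithmetic.

**Definition 3.3.** A **ranking with tolerance $c>0$** is a Borel total preorder $\preceq$ on $\mathcal Z$ with the following property. For all $x,x'$ in a set of prior probability one, and for $P_x$-almost every $y$,
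$$\ell(z,z')\ge c\quad\Longrightarrow\quad z'\prec z.$$

Measurability is essential here. Comparing the sequences $(P_x(I_n(y)))_n$ along a free ultrafilter gives such a preorder for every model, but it need not be Borel.

We now describe the obstruction. For a finite measure $\gamma$ on $\mathcal X^2$, write $\gamma\otimes P$ for $\gamma(dx,dx')P_x(dy)$.

**Definition 3.4.** A **move** is a finite measure $\Gamma$ on triples $(x,x',y)$ such that

1. $\Gamma\ll\gamma\otimes P$ for some finite measure $\gamma$;
2. the marginals of $z$ and $z'$, called the **source** and **target**, are absolutely continuous with respect to $J$.

A **pump of strength $c>0$** is a move of mass one whose source equals its target and for which $\ell\ge c$ almost surely.

Condition 1 allows the new world to depend on the evidence through a density. It ensures that $\ell$ is never evaluated on its exceptional sets. A pump lowers the likelihood by a factor of at least $e^c$ while leaving the law of the world and the evidence unchanged.

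**Theorem 3.5 (Dichotomy).** *Every model satisfies exactly one of the following.*

**(I)** *It has lexicographic weights. It then has a ranking with every tolerance, and it has no pump.*

**(II)** *There is a set $H$ with $J(H)>0$ such that, for every $c>0$, some pump of strength $c$ has source and target $J(\cdot\mid H)$. The model then has no ranking with any tolerance.*

The proof is in Appendix B. We first build a dimension that no move can decrease, adding coordinates until its level sets cannot be split further. Within these level sets, we maximize the log-likelihood ratio over moves into a given set. Finite maxima give the magnitude $w$, while infinite maxima let us assemble pumps. Finally, we set $w=0$ on a suitable $J$-null set, which makes the weights valid for all pairs of worlds at once.

The ordinal in Definition 3.2 cannot be bounded.

**Theorem 3.6.** *For every countable ordinal $\alpha\ge1$, some model with $\mathcal Y=\mathbb R$ has lexicographic weights of length $\alpha$ and none of smaller length.*

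The proof is in Appendix C.

## 4. Inference with Lexicographic Weights

### 4.1 What valid weights compute

Given worlds $x_1,\dots,x_n$ with prior masses $q_i>0$, let $d^*$ be the least $d(x_i,y)$ among those with $w(x_i,y)>0$. The LLW rule gives $x_i$ probability proportional to
$$q_i\,w(x_i,y)\,\mathbf 1\{d(x_i,y)=d^*\}.\tag{2}$$
The LLW algorithm applies (2), with equal $q_i$, to independent samples from $\pi$. Let $J_Y$ denote the law of $Y$.

**Theorem 4.1.**

1. *A pair $(d,w)$ is valid on $\mathcal X_0^2$ if and only if (2) is a version of the posterior for every finitely supported prior on $\mathcal X_0$.*

*Suppose now that $(d,w)$ are lexicographic weights for the model.*

2. *Take any $\pi$-reversible proposal and accept with probability $\min(1,\rho)$. The resulting chain is reversible for the posterior, for $J_Y$-almost every $y$.*
3. *LLW converges almost surely to $\mathbb E[f(X,Y)\mid Y]$ for every bounded $f$ if and only if $J\ll\pi\otimes J_Y$.*

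*Proof.* (1) For $P_{x_i}$-almost every $y$, the posterior mass of $x_j$ is proportional to $q_j\exp(-\ell((x_i,y),(x_j,y)))$. Under validity this is (2). Conversely, under the uniform prior on two worlds $x,x'$, the posterior mass of $x$ is $1/(1+e^{-\ell})>0$ for $P_x$-almost every $y$. Agreement with (2) forces $w(z)>0$ and $\rho=e^{-\ell}$. One-point priors cover $x=x'$.

(2) Let $\gamma$ be the symmetric joint law of a prior draw and its proposal. The measure of accepted transitions is
$$\gamma(dx,dx')\min(1,e^{-\ell})P_x(dy)=\gamma(dx,dx')(P_x\wedge P_{x'})(dy).$$
It is symmetric in $x,x'$. Disintegrating over $y$ gives detailed balance, as in Tierney (1998).

(3) Suppose $J$ has density $g$ with respect to $\pi\otimes J_Y$. Almost surely some sample $x_i$ has $g(x_i,Y)>0$. Validity then gives $\rho((x_i,Y),(x_j,Y))=g(x_j,Y)/g(x_i,Y)$ for all $j$. From then on LLW is ordinary importance sampling, and the strong law applies. Otherwise, choose $S$ with $(\pi\otimes J_Y)(S)=0<J(S)$. Almost surely no pair $(x_i,Y)$ lies in $S$, so convergence fails for $f=\mathbf 1_S$. ∎

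Part 3 identifies a hypothesis missing from Theorem 4.1 of Wu et al. (2018). Let $X$ be uniform on $[0,1]$ and $P_x=\frac12\delta_x+\frac12\mathrm{Unif}[0,1]$. Almost surely every sample receives the weight $(1,\frac12)$. The LLW estimate of $X$ therefore tends to $1/2$, whereas $\mathbb E[X\mid Y]=Y/2+1/4$. The weights are valid, but prior sampling misses the atom.

### 4.2 Tests for existence

The dichotomy lets us prove that weights exist without constructing them.

**Lemma 4.2.** *Let $S_n$ be $J$-almost everywhere finite functions such that $S_n(z)-S_n(z')\to\ell$ almost everywhere under every move. Suppose that $R_n=S_n+t_n\delta$ is tight under $J$, for some function $\delta:\mathcal Z\to\mathbb R$ and numbers $t_n\to\infty$. Then the model has lexicographic weights.*

*Proof.* Otherwise alternative (II) holds. Choose $L$ with $J(|R_n|>L\mid H)\le1/4$ for all $n$, and take a pump on $H$ of strength greater than $2L$. Under this pump,
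$$R_n(z)-R_n(z')+t_n\big(\delta(z')-\delta(z)\big)\longrightarrow\ell>2L.$$
Tightness forces $\delta(z')\ge\delta(z)$ almost surely. These two variables have the same law, so they are equal. Hence $R_n(z)-R_n(z')\to\ell$. But this difference is at most $2L$ with probability at least $1/2$, a contradiction. ∎

On $\mathbb R^k$ we may take $S_n(x,y)=\log P_x(B(y,r_n))$ for any radii $r_n\to0$, by the differentiation theorem. So the normalized masses of small balls need not converge to a density. It is enough that their logarithms are tight along one sequence of radii.

The next lemma transfers nonexistence from a submodel to the whole model.

**Lemma 4.3.** *If $(\pi,P)$ has lexicographic weights, $\tilde\pi\ll\pi$, and $\tilde P_x\ll P_x$ for $\tilde\pi$-almost every $x$, then $(\tilde\pi,\tilde P)$ has lexicographic weights.*

*Proof.* Let $h(x,y)$ be a jointly Borel version of $d\tilde P_x/dP_x$. The absolutely continuous part of $\tilde P_{x'}$ with respect to $\tilde P_x$ has density $e^{-\ell}h(z')/h(z)$. Thus $(d,wh)$ is valid. ∎

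Now let $X=(X_n)$ and $Y=(Y_n)$, where the pairs $(X_n,Y_n)$ are independent. Suppose $Y_n$ given $X_n$ has a density $g_n(X_n,\cdot)$ with respect to a fixed $\sigma$-finite measure. Let $X_n'$ be a conditionally independent copy of $X_n$ given $Y_n$, drawn independently for each $n$. Put
$$D_n=\log g_n(X_n,Y_n)-\log g_n(X_n',Y_n).$$

**Theorem 4.4.** *The product model has lexicographic weights if and only if*
$$\sum_n\mathbb E\min(1,D_n^2)<\infty.$$

*Proof.* The $D_n$ are independent and symmetric. The series therefore converges exactly when the sums $D_1+\dots+D_n$ are tight (Appendix A).

Suppose weights exist. Replacing $X_1,\dots,X_n$ by $X_1',\dots,X_n'$ is a move, because the posterior of these coordinates has a density with respect to their prior. Its source and target are $J$, and $\ell=D_1+\dots+D_n$ is finite. Validity gives $\ell=\log w(z)-\log w(z')$, which is tight in $n$.

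Conversely, suppose the sums are tight. Let $S_n(x,y)$ be $\sum_{i\le n}\log g_i(x_i,y_i)$ minus its conditional median given $Y=y$. The symmetrization inequality, applied conditionally on $Y$, gives
$$J(|S_n|>L)\le2\,\mathbb P(|D_1+\dots+D_n|>L).$$
The medians cancel in $S_n(z)-S_n(z')$, which tends to $\ell$ by martingale convergence. Apply Lemma 4.2 with $\delta=0$. ∎

## 5. Probabilistic Programs with Smooth Primitives

Consider the program
$$X\sim\mathrm{Unif}(0,1)^p,\qquad U\sim\mathrm{Unif}(0,1)^q,\qquad Y=f(X,U)\in\mathbb R^k.\tag{3}$$
Each node is a density or a point mass. The likelihood of $X$ is obtained by integrating out the independent noise $U$, so $P_x$ is the law of $f(x,U)$. We ask how regular $f$ must be for this model to have weights.

Let $M=(M_j)_{j\ge0}$ be a positive log-convex sequence with $M_0=1$. A smooth function belongs to the class $C\{M\}$ if, for some $C$, all its derivatives satisfy $|\partial^af|\le C^{|a|+1}M_{|a|}$.

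**Theorem 5.1.**

1. *If $\sum_jM_j/M_{j+1}=\infty$, every model (3) with $f\in C\{M\}$ has lexicographic weights with an integer dimension.*
2. *If $\sum_jM_j/M_{j+1}<\infty$, some model (3) with $p=q=k=1$ and $f\in C\{M\}$ has neither lexicographic weights nor a ranking.*

The analytic class $M_j=j!$ falls under part 1. Every Gevrey class $M_j=(j!)^s$ with $s>1$ falls under part 2. Part 1 uses the geometric construction from the work cited in Section 2. Part 2 shows that no other construction can reach a larger class on this scale.

*Proof.* Log-convexity gives $M_iM_j\le M_{i+j}$, so $C\{M\}$ is closed under products.

(1) Fix $x$, and let $r$ be the maximal rank of $u\mapsto f(x,u)$. If $r=0$, then $P_x$ is a point mass. Otherwise, choose an $r\times r$ Jacobian minor that is not identically zero. It belongs to the class of the shifted sequence $(M_{j+1}/M_1)$, whose series also diverges.

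All derivatives of a smooth function vanish at almost every point of its zero set. If that set had positive measure, the Denjoy–Carleman theorem, applied along segments, would make the minor vanish identically. The rank is therefore $r$ on an open set of full measure. By the constant rank theorem, $P_x$ is a countable sum of measures with densities on $r$-dimensional submanifolds. Differentiating $P_x$ with respect to their surface measures shows that
$$\lim_n2^{nr}P_x(B(y,2^{-n}))\in(0,\infty)\qquad\text{for }P_x\text{-almost every }y.\tag{4}$$

Wherever such a limit exists for some integer $r$, let $d=r$ and let $w$ be the limit. Elsewhere put $d=w=0$. For $P_x$-almost every $y$, the ratio $P_{x'}(B(y,2^{-n}))/P_x(B(y,2^{-n}))$ tends to $e^{-\ell}$. If this is positive, then $d(z')=d(z)$ and $w(z')=e^{-\ell}w(z)$. If it is zero, then $w(z')=0$ or $d(z')>d(z)$. So the weights are valid.

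(2) Let $F\subset(0,1)$ be a symmetric Cantor set of positive length. Under the uniform law on $F$, the left-right digits are independent fair bits. The sets $F_n^0$ and $F_n^1$ on which the $n$th digit is 0 and 1 are disjoint and compact.

We extend each digit to a smooth function. Choose $\eta>0$ less than half the distance between $F_n^0$ and $F_n^1$. Put $a_j=\min(\tau,M_j/M_{j+1})$, with $\tau>0$ so small that $\sum_ja_j<\eta$. Let $\psi$ be the infinite convolution of the uniform densities on $[-a_j/2,a_j/2]$. Differentiating each of its first $m$ factors once gives
$$\|\psi^{(m)}\|_1\le\frac{2^m}{a_0\cdots a_{m-1}}\le C_n2^mM_m,$$
where the last step holds because $a_j=M_j/M_{j+1}$ for all but finitely many $j$. Let $b_n$ be the convolution of $\psi$ with the indicator of the $\eta$-neighborhood of $F_n^1$. Then $b_n$ equals the $n$th digit on $F$, and $|b_n^{(m)}|\le C_n2^mM_m$.

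Choose $0<\varepsilon_n\le2^{-n}C_n^{-2}$ with $\varepsilon_{n+1}\le\varepsilon_n/3$, and define
$$f(x,u)=\sum_{n\ge1}\varepsilon_n\,b_n(x)\,b_n(u).$$
Then $|\partial_x^i\partial_u^jf|\le2^{i+j}M_{i+j}$, so $f\in C\{M\}$.

Suppose this model had weights. By Lemma 4.3, so would the model in which $X$ and $U$ are uniform on $F$. There $Y$ is an injective encoding of the bits $Y_n=X_nU_n$, where $X_n$ and $U_n$ are the digits. This is a product model with identical factors. The observation $Y_n=0$ has likelihood $1$ when $X_n=0$ and $1/2$ when $X_n=1$. Hence $D_n=\log2$ with a fixed positive probability, contradicting Theorem 4.4. By Theorem 3.5, there is no ranking either. ∎

## 6. Examples

We apply the tests to three models.

**GPA model.** One student's GPA has a density with respect to Lebesgue measure plus atoms at 4 and 10. For the infinite class of Section 1, $|D_n|=\log(5/2)$ with a fixed positive probability. Theorems 4.4 and 3.5 show that there are pumps of every strength. No Borel score can order the possible worlds, even if it is only required to respect likelihood ratios above an arbitrarily large constant.

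**Gaussian signal model.** Let $X_n\sim N(0,s_n^2)$ and $Y_n\sim N(X_n,1)$, independently over $n$. The posterior variance is $v_n=s_n^2/(1+s_n^2)$, and
$$D_n=(X_n-X_n')\big(Y_n-\tfrac12(X_n+X_n')\big).$$
The factors are independent centered Gaussians with variances $2v_n$ and $1-v_n/2$. Thus $\mathbb E\min(1,D_n^2)$ is comparable to $v_n$, and weights exist exactly when $\sum_ns_n^2<\infty$. This is the case in which the classical Cameron–Martin density already applies.

**Tracking model without a time stamp.** Let $X=(X_t)_{t\in\mathbb R}$ be a continuous process in $\mathbb R^k$ with stationary increments, self-similar with index $h>0$. Assume that its total time $T$ in the unit ball is almost surely finite. Fractional Brownian motion with $hk>1$ is one example. We observe the exact position $Y=X_U$ at an unknown independent time $U\sim\mathrm{Unif}(0,1)$.

By stationarity and scaling, $r^{-1/h}P_X(B(Y,r))$ has the law of
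$$\mathrm{Leb}\{t\in[-Ur^{-1/h},(1-U)r^{-1/h}]:|X_t|\le1\}.$$
As $r\to0$, this tends to $T\in(0,\infty)$. Lemma 4.2 applies with $\delta=1/h$ and $t_n=-\log r_n$. Hence weights exist, and the proof needs neither rectifiability nor an exact Hausdorff gauge for the path.

## 7. Conclusion

Lexicographic weights are as general as any Borel ordered score, provided that the dimension may have countable ordinal length. Pumps are the only obstruction to their existence, and they occur in ordinary infinite models and in small smooth programs. An engine that supports arbitrary measures therefore cannot rely on one ordered likelihood weight per world. The pairwise ratio (1) remains available in every model.

Our construction is not effective, and it discards a null set of worlds that depends on the prior. We leave open the characterization of computable weights, and of kernels that have weights valid at every world.

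---

# Supplementary Materials

## A. Background Results

Besides disintegration and the theorems of Lusin and Prokhorov, we use the following facts.

**Differentiation.** Let $P,Q$ be finite measures, and let $g$ be the density of the absolutely continuous part of $Q$ with respect to $P$. The corresponding densities on an increasing sequence of $\sigma$-algebras that generates the whole $\sigma$-algebra converge to $g$, $P$-almost everywhere. On $\mathbb R^k$, the ratios $Q(B(y,r))/P(B(y,r))$ do the same as $r\to0$ (Mattila, 1995, Chapter 2).

**Symmetric series** (Kallenberg, 2002, Chapter 4). Let $D_n$ be independent and symmetric. If $\sum_n\mathbb E\min(1,D_n^2)<\infty$, then $\sum_nD_n$ converges almost surely. Otherwise $|D_1+\dots+D_n|\to\infty$ in probability.

**Denjoy–Carleman** (Hörmander, 1990, Section 1.3). Let $M$ be log-convex with $\sum_jM_j/M_{j+1}=\infty$. If a function in $C\{M\}$ on an interval vanishes with all its derivatives at one point, it vanishes identically.

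**Borel preorders** (Harrington et al., 1988). For every Borel total preorder $\preceq$, there are a countable ordinal $\beta$ and a Borel map $r$ into $\{0,1\}^\beta$ such that $z\preceq z'$ exactly when $r(z)\le r(z')$ lexicographically.

**Change of topology** (Kechris, 1995, Section 13). Given countably many real Borel functions on a standard Borel space, some Polish topology with the same Borel sets makes them all continuous.

**Minimax** (Fan, 1953). Let $\mathcal C$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal U$ be convex. If $F:\mathcal U\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_{\mathcal U}\sup_{\mathcal C}F=\sup_{\mathcal C}\inf_{\mathcal U}F$.

**Sets null for all couplings** (Kellerer, 1984; see also Beiglböck et al., 2009). Suppose a Borel set $B\subseteq\mathcal X^2$ is null for every probability measure with both marginals $\pi$. Then $B\subseteq(N\times\mathcal X)\cup(\mathcal X\times N)$ for some $\pi$-null set $N$.

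## B. Proof of Theorem 3.5

### B.1 Pumps exclude rankings

**Lemma B.1.** *Let $\beta$ be countable, and let $R,R'$ be random elements of $\mathbb R^\beta$ with bounded coordinates. If $R<R'$ almost surely, then $\mathbb ER<\mathbb ER'$, where expectations are taken coordinatewise.*

*Proof.* Take the first coordinate at which they differ with positive probability. Almost surely all earlier coordinates agree. At this coordinate, $R$ is therefore at most $R'$ almost surely, and smaller with positive probability. ∎

Suppose a model has a ranking with tolerance $c$ and a pump of strength $c$. The two conditions on a move imply that $z'\prec z$ almost surely under the pump. Represent the ranking by a map $r$ as in Appendix A. Lemma B.1 gives $\mathbb Er(z')<\mathbb Er(z)$, which is impossible because source and target are equal.

Lexicographic weights give a ranking with every tolerance: order points lexicographically by $(\mathbf 1\{w>0\},-d,w)$. This proves the final assertions of (I) and (II), and shows that the alternatives are exclusive. It remains to construct weights when the pumps in (II) do not exist.

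### B.2 Operations on moves

Multiplying a move by a nonnegative integrable function gives a move. So does a countable sum of moves with finite total mass. The identity move, with $z'=z$ and source $J$, has $\ell=0$. We need two more operations.

**Lemma B.2.**

1. *If $\ell<\infty$ almost everywhere under a move, then exchanging $x$ and $x'$ gives a move and changes the sign of $\ell$.*
2. *Suppose the target of $\Gamma_1$ is absolutely continuous with respect to the source of $\Gamma_2$. Take $(z,z')$ from $\Gamma_1$, and then $z''$ from $\Gamma_2$ conditioned to start at $z'$. The marginal of $(z,z'')$ is a move, and almost everywhere*
$$\ell(z,z'')=\ell(z,z')+\ell(z',z'').$$

*Proof.* (1) Since $P_{x'}\ge e^{-\ell}P_x$,
$$P_x|_{\{\ell<\infty\}}\ll P_{x'}.\tag{5}$$
This gives condition 1 for the reversed measure. The sign changes by (1).

(2) Let $\Gamma_i\ll\gamma_i\otimes P$, and let $\kappa(x',dx'')$ be the conditional kernel of $\gamma_2$. Under $\Gamma_2$, the law of $x''$ given $(x',y)$ is almost surely absolutely continuous with respect to $\kappa(x',\cdot)$. So the joint measure is absolutely continuous with respect to
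$$\gamma_1(dx,dx')\,\kappa(x',dx'')\,P_x(dy).$$
Integrating out $x'$ gives condition 1. The marginal of $(z',z'')$ is absolutely continuous with respect to $\Gamma_2$, which gives condition 2. It also shows that the limits (1) for $(z,z')$ and $(z',z'')$ both exist in $(-\infty,\infty]$, with positive numerators, almost everywhere. These limits add. ∎

### B.3 Constructing the dimension

For a map $d$ on $\mathcal Z$, a **$d$-move** is a move with $d(z)=d(z')$ almost everywhere. The operations above preserve $d$-moves. A set $A$ is **$d$-closed** if every $d$-move gives mass zero to $\{z\in A,\ z'\notin A\}$. It is **$d$-measurable** if it agrees with a set in $\sigma(d)$ up to a $J$-null set. A $d$-move neither enters nor leaves a $d$-measurable set.

**Lemma B.3.** *There are a countable ordinal $\alpha$ and a map $d:\mathcal Z\to\{0,1\}^\alpha$ such that every move has $d(z')\ge d(z)$ almost everywhere, and every $d$-closed set is $d$-measurable.*

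*Proof.* Define the coordinates recursively. Given $d_{<\beta}$, choose a set that is $d_{<\beta}$-closed but not $d_{<\beta}$-measurable, and let $d_\beta$ be its indicator. Stop when no such set exists.

Each step strictly enlarges the closed subspace of $L^2(J)$ consisting of functions of the coordinates already chosen. Since $L^2(J)$ is separable, the process stops at a countable ordinal $\alpha$. This gives the second assertion.

For any move and any $\beta<\alpha$, its restriction to $\{d_{<\beta}(z)=d_{<\beta}(z')\}$ is a $d_{<\beta}$-move. Hence $d_\beta(z')\ge d_\beta(z)$ almost everywhere on that set. There are countably many $\beta$, so the first assertion follows. ∎

Fix this $d$ for the rest of the proof.

### B.4 Constructing the magnitude or a pump

A move goes **into** $U$ if its target is concentrated on $U$. Consider the functions $\psi:\mathcal Z\to[-\infty,\infty]$ such that $\ell(z,z')\le\psi(z)$ almost everywhere under every $d$-move into $U$. This family contains the constant $\infty$ and is closed under countable infima. Minimizing $\int\arctan\psi\,dJ$ therefore gives a least member up to $J$-null sets. Call it $\varphi_U$. The identity move shows that $\varphi_U\ge0$ almost everywhere on $U$.

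**Lemma B.4.**

1. *For each real $c$, some $d$-move into $U$ has $\ell>c$ almost everywhere and has source equivalent to $J|_{\{\varphi_U>c\}}$.*
2. *Under every $d$-move, $\varphi_U(z)\ge\ell(z,z')+\varphi_U(z')$ almost everywhere on $\{\varphi_U(z')>-\infty\}$.*
3. *The sets $\{\varphi_U=\infty\}$ and $G_U=\{|\varphi_U|<\infty\}$ are $d$-measurable. Under every $d$-move starting in $G_U$, we have $\ell=\varphi_U(z)-\varphi_U(z')$ almost everywhere.*

*Proof.* (1) The $d$-moves into $U$ with $\ell>c$ are closed under weighted countable sums. So there is one for which the set $S$ where its source has positive density is largest, up to null sets. By the definition of $\varphi_U$, we have $S\subseteq\{\varphi_U>c\}$ up to a null set.

For the reverse inclusion, restrict any $d$-move into $U$ to $\{\ell>c\}$. By maximality, its source is concentrated on $S$. Thus the function equal to $\infty$ on $S$ and $c$ elsewhere belongs to the family above, and $\varphi_U\le c$ almost everywhere outside $S$.

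(2) For rational $c$, restrict the given move to $\{\varphi_U(z')>c\}$ and compose it with the move from part 1. The result is a $d$-move into $U$. Lemma B.2 gives $\varphi_U(z)\ge\ell(z,z')+c$ almost everywhere on the restriction. Take the supremum over $c$.

(3) Since $\ell>-\infty$, part 2 shows that $\{\varphi_U=-\infty\}$ and $\{\varphi_U<\infty\}$ are $d$-closed. They are $d$-measurable by Lemma B.3. A $d$-move starting in $G_U$ therefore ends in $G_U$, and it has $\ell<\infty$ by part 2. Applying part 2 to its reversal gives equality. ∎

Choose countably many sets $G_{U_i}$ whose union $G$ contains every $G_U$ up to a null set. Put $H=\mathcal Z\setminus G$.

**Lemma B.5.** *If $J(H)>0$, then for every $c>0$ there is a pump of strength $c$ with source and target $J(\cdot\mid H)$.*

*Proof.* Choose $d$-moves $\Gamma_1,\Gamma_2,\dots$ with $\ell\ge c$, keeping the sum of their sources and the sum of their targets at most $J|_H$. At each step, take at least half the supremum of the available masses. The chosen masses tend to zero, so these suprema also tend to zero.

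Let $\Gamma=\sum_i\Gamma_i$. Let $\mu$ and $\nu$ be what remains of $J|_H$ after subtracting the source and the target of $\Gamma$, respectively. Since $\Gamma$ preserves $d$, the images of $\mu$ and $\nu$ under $d$ are equal.

Suppose they are nonzero. Write $m,n$ for their densities with respect to $J$, and put $U=\{n>0\}$. Up to null sets, $U\subseteq H$ is disjoint from $G_U$ and $\varphi_U\ge0$ on $U$. Hence $\{\varphi_U=\infty\}$ has full $\nu$-measure. This set is $d$-measurable, so it also has full $\mu$-measure.

Take the move of Lemma B.4(1), and let $s,t$ be the densities of its source and target. Multiply it by
$$\min\{1,\ m(z)/s(z),\ n(z')/t(z')\}.$$
The result is a nonzero $d$-move with $\ell>c$, source at most $\mu$ and target at most $\nu$. It was available at every step, a contradiction. Thus $\mu=\nu=0$, and $\Gamma/J(H)$ is the required pump. ∎

Assume from now on that $J(H)=0$. At each point, let $\varphi$ equal $\varphi_{U_i}$ for the first $i$ such that the point lies in $G_{U_i}$. Put $\varphi=0$ on $H$. By Lemma B.4(3), $\ell=\varphi(z)-\varphi(z')$ under every $d$-move.

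The restriction of any move to $\{\ell<\infty\}$ can be reversed, so it preserves $d$ by Lemma B.3. Consequently, under every move, almost everywhere one of the following holds:
$$d(z')=d(z)\ \text{ and }\ \ell=\varphi(z)-\varphi(z'),\qquad\text{or}\qquad d(z')>d(z)\ \text{ and }\ \ell=\infty.\tag{6}$$

### B.5 From moves to all pairs of worlds

Property (6) does not yet make $(d,e^\varphi)$ valid. When $y$ is drawn from $P_x$, the point $(x',y)$ may fall in a $J$-null set, where $d$ and $\varphi$ are uncontrolled. We now find one null set on which to set the weight to zero.

Give $\mathcal Y$ a compact metrizable zero-dimensional topology with its given Borel sets. This is possible because it is Borel isomorphic to a finite set, a convergent sequence with its limit, or the Cantor set. Its clopen sets form a countable generating algebra. Give $\mathcal X$ a Polish topology in which $x\mapsto P_x(V)$ is continuous for every clopen $V$. Then $x\mapsto P_x$ and $\gamma\mapsto\gamma\otimes P$ are weakly continuous.

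By Lusin's theorem, there are compact sets $K_1\subseteq K_2\subseteq\cdots\subseteq\mathcal Z$ on which $d$ and $\varphi$ are continuous, with union $K$ of full measure. The lexicographic order on $\{0,1\}^\alpha$ is a countable union of closed relations. Therefore
$$E=\{(x,x',y):z,z'\in K,\ d(z')\le d(z)\}$$
is a countable union of compact sets $E_j$, on each of which $e^{\varphi(z)-\varphi(z')}$ is bounded by a constant $C_j$.

Call a measure $\gamma$ on $\mathcal X^2$ a **subcoupling** if both its marginals are at most $\pi$.

**Lemma B.6.** *For each $j$ and each clopen $V$, there is a $J$-null set $N_{j,V}$ such that every subcoupling $\gamma$ satisfies*
$$(\gamma\otimes P)\big(E_j\cap\{y\in V,\ z'\notin N_{j,V}\}\big)\le C_j\int P_{x'}(V)\,d\gamma.\tag{7}$$

*Proof.* Let $\mathcal C$ consist of the pairs $(\gamma,\Gamma)$ in which $\gamma$ is a subcoupling and $\Gamma\le\gamma\otimes P$ is a measure on $E_j$. This set is convex, tight and weakly closed, hence compact. For an integer $m\ge1$ and a continuous $u:\mathcal Z\to[0,1]$, put
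$$F_m(u;\gamma,\Gamma)=\int\mathbf 1_V(y)\big(1-u(z')\big)\,d\Gamma-C_j\int P_{x'}(V)\,d\gamma+m\int u\,dJ.$$
This is affine in each argument and continuous on $\mathcal C$.

Fix $(\gamma,\Gamma)\in\mathcal C$. Let $S$ be a $J$-null set carrying the singular part of the $z'$-marginal of $\Gamma$. The restriction of $\Gamma$ to $\{z'\notin S\}$ is a move supported on $E_j$. By (6), it has $e^\ell\le C_j$ almost everywhere. Hence
$$\Gamma(y\in V,\ z'\notin S)\le C_j\int\mathbf 1_V(y)e^{-\ell}\,d(\gamma\otimes P)\le C_j\int P_{x'}(V)\,d\gamma.$$
Approximate $\mathbf 1_S$ by continuous functions, in $L^1$ of the sum of $J$ and the $z'$-marginal of $\Gamma$. This gives $\inf_uF_m(u;\gamma,\Gamma)\le0$.

By the minimax theorem, there is a single $u_m$ with $F_m(u_m;\cdot)\le1/m$ throughout $\mathcal C$. Evaluating at $(0,0)$ gives $\int u_m\,dJ\le m^{-2}$. So the set $N_{j,V}$ on which $u_m$ fails to tend to zero is $J$-null. Now take $\Gamma=(\gamma\otimes P)|_{E_j}$, drop the nonnegative last term of $F_m$, and apply Fatou's lemma. This gives (7). ∎

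Define
$$\mathcal Z_0=K\setminus\bigcup_{j,V}N_{j,V},\qquad w=e^\varphi\,\mathbf 1_{\mathcal Z_0}.$$
Let $\gamma$ have both marginals equal to $\pi$. We show that $(d,w)$ is valid at $\gamma$-almost every pair. Since $J(\mathcal Z_0)=1$, we have $w(z)>0$ almost everywhere under $\gamma\otimes P$.

*The set where $\ell<\infty$.* By (5), the restriction of $\gamma\otimes P$ to this set is a move. So $z'\in\mathcal Z_0$ almost everywhere, and (6) gives $\rho=e^{-\ell}$.

*The set where $\ell=\infty$.* Apply (7) to all restrictions of $\gamma$. For $\gamma$-almost every $(x,x')$, it follows that
$$P_x\{y\in V:(x,x',y)\in E_j,\ z'\in\mathcal Z_0\}\le C_jP_{x'}(V)$$
for all $j$ and all clopen $V$. A monotone class argument extends this to all Borel $V$. Thus the restriction of $P_x$ to $\{y:(x,x',y)\in E,\ z'\in\mathcal Z_0\}$ is absolutely continuous with respect to $P_{x'}$. Its restriction to $\{\ell=\infty\}$ is singular with respect to $P_{x'}$, so the two sets meet in a $P_x$-null set. Almost everywhere on $\{\ell=\infty\}$, we therefore have $w(z')=0$ or $d(z')>d(z)$. In both cases $\rho=0=e^{-\ell}$.

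The set of invalid pairs is Borel, and we have shown that it is null for every coupling of $\pi$ with itself. By Kellerer's theorem, removing one $\pi$-null set of worlds removes every invalid pair. This establishes (I) and completes the proof of Theorem 3.5. ∎

## C. Proof of Theorem 3.6

**The model.** Give $[0,1]^\alpha$ the lexicographic order and the product uniform measure. Choose increasing finite sets $F_n$ with union $\alpha$. Let $r_n(t)$ be the position of $(\lfloor2^nt_\xi\rfloor)_{\xi\in F_n}$ in the lexicographic order on $\{0,\dots,2^n\}^{F_n}$. Put
$$A_t=\{(n,j)\in\mathbb N^2:j\le r_n(t)\}.$$
If $t<t'$, then $r_n(t)<r_n(t')$ for all large $n$. So $A_t\setminus A_{t'}$ is finite and $A_{t'}\setminus A_t$ is infinite.

A world is $x=(t,b)$, where $t$ is uniform and $b$ is an independent array of fair bits indexed by $\mathbb N^2$. The observation copies $b$ outside $A_t$ and has fresh fair bits on $A_t$. A Cantor encoding makes it a real number.

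**Length $\alpha$ suffices.** Put $d(x,y)=t$ and $w(x,y)=\mathbf 1\{y=b\text{ outside }A_t\}$. Consider two worlds $x=(t,b)$ and $x'=(t',b')$.

- If $t'=t$, their observation laws are equal or have disjoint supports, and $\rho$ is correspondingly 1 or 0.
- If $t'<t$, then $w(x',y)=0$ for $P_x$-almost every $y$, because infinitely many fresh bits would have to match $b'$. The laws are singular and $\rho=0$.
- If $t'>t$, the laws are singular by the previous case, and $\rho=0$ by definition.

So the weights are valid.

**No smaller length suffices.** Suppose $(d,w)$ has length $\beta<\alpha$ and is valid on $\mathcal X_0^2$, where $\pi(\mathcal X_0)=1$. Applying $\arctan$, we may assume that the coordinates of $d$ are bounded. Let $T_0$ be the full-measure set of $t$ such that $(t,b)\in\mathcal X_0$ for almost every $b$. Define $\bar d(t)=\mathbb E[d(X,Y)\mid t]$ by integrating each coordinate over $b$ and $y$.

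Take $t<t'$ in $T_0$. Draw $b$, and then $y\sim P_{(t,b)}$. Let $b'$ copy $y$ outside $A_{t'}$ and have fresh bits on $A_{t'}$. Then $(b',y)$ has the model's conditional law given $t'$, so both weights are almost surely positive.

Given $b$, the array $b'$ depends on $y$ only through the finitely many bits in $A_t\setminus A_{t'}$. The joint law of $(x,x',y)$ therefore satisfies condition 1 of Definition 3.4. Since $P_x$ and $P_{x'}$ are singular, validity gives $d(z)<d(z')$ almost surely. Lemma B.1 shows that $\bar d(t)<\bar d(t')$. Thus $\bar d$ is strictly increasing on $T_0$.

We claim that, for each $\xi<\beta$, the coordinate $\bar d_\xi$ is almost everywhere a function of $t_{\le\xi}$. Assume this for all earlier coordinates. After removing a null set, $\bar d_{<\xi}$ is a function of $t_{<\xi}$. With $t_{<\xi}$ fixed, $\bar d_\xi$ is then nondecreasing in $t$. Its ranges at distinct values of $t_\xi$ lie in real intervals with disjoint interiors, so all but countably many of these ranges contain at most one point. Since $t_\xi$ has no atoms, the conditional variance of $\bar d_\xi$ given $t_{\le\xi}$ vanishes almost everywhere. This proves the claim.

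It follows that $\bar d$ is almost everywhere a function of $t_{<\beta}$. These coordinates omit the independent uniform variable $t_\beta$, so $\bar d$ cannot be injective on a set of full measure. This contradicts strict monotonicity. ∎
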